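# HÖLDER METRIC SUBREGULARITY AND CONSTRAINT QUALIFICATIONS FOR THE NONEXPANSIVENESS CONSTRAINT IN LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex constraint $|Du|\le1$ for maps $u$ from a bounded convex domain $\Omega\subset R^n$ into $R^m$, where $|Du|$ is the operator norm of the derivative. Let $1\le p<\infty$ and let $\varepsilon\le1/2$ be the $L^p$ norm of $(|Du|-1)_+$. We prove that the $L^p$ distance from $u$ to the nonexpansive maps is at most $C\varepsilon^{2/3}|\log\varepsilon|^{4/(3p)}$, with $C$ depending only on $\Omega$ and $p$. The order $2/3$ is independent of both dimensions, and it cannot be increased when $p\le\min\{m,n\}-1$. For scalar functions the strong basic constraint qualification (BCQ) and a linear error bound are known. We show that for $m,n\ge2$ the linear bound and even the BCQ fail for every finite $p$, while an approximate strong BCQ always holds.

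**Key words.** *metric subregularity, error bound, constraint qualification, nonexpansive map, Kirszbraun theorem, Lipschitz truncation, transport density*

**AMS subject classifications.** *90C31, 90C25, 49J52, 49Q22, 47H09*

## 1. Introduction

Consider a closed convex multifunction $F:X\to2^Y$ between Banach spaces and the generalized equation

$$0\in F(u),\tag{GE}$$

with solution set $S$. For $\gamma>0$, (GE) is called metrically subregular of order $\gamma$ at $v\in S$ if, for some $\tau>0$,

$$d(u,S)\le\tau\,d(0,F(u))^\gamma\quad\text{for all $u$ in a neighborhood of $v$.}\tag{1.1}$$

The case $\gamma=1$ is ordinary metric subregularity. Its two classical sources are polyhedrality [9] and the Slater condition. Zheng and Ng [19] showed that it is equivalent, in general, to a uniform bound on Lagrange multipliers near $v$, called the strong basic constraint qualification (strong BCQ).

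Pointwise constraints on derivatives in $L^p$, $p<\infty$, are a natural test of this theory, since neither classical source applies to them. We treat a basic one. Let $\Omega\subset R^n$ be bounded, open and convex, and let $S$ be the set of nonexpansive (that is, 1-Lipschitz) maps from $\Omega$ to $R^m$ for the Euclidean norms. This set is described by $|Du|\le1$ a.e., and the corresponding residual is

$$\varepsilon(u):=\big\|(|Du|-1)_+\big\|_{L^p(\Omega)}.$$

How close to $S$ must $u$ be when $\varepsilon(u)$ is small? The question arises whenever nonexpansiveness is imposed by penalizing the Jacobian on average, as in the learning of monotone operators [15].

For $m=1$ the multipliers are the optimal flows of Monge's transport problem. They are in $L^q$ when the data are; see De Pascale, Evans and Pratelli [5] and Santambrogio [16]. These estimates amount to the strong BCQ, so [19] gives $d(u,S)\le C\varepsilon(u)$.

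Much less is known for $m\ge2$. Ciosmak [3] showed that the mass balance property of scalar transport fails for vector measures. The difficulty of extending transport methods to vector-valued problems is also discussed in [2]. For compact convex constraints on $Du$, Müller [14], sharpening Zhang [18], proved that a violation tending to zero in $L^1$ can be made to tend to zero uniformly by changing the maps on sets of vanishing measure. A linear estimate holds for the rigid constraint $Du\in SO(n)$ in $L^2$ [7]. For the present constraint, the best general rate we know of comes from mollification and has order $p/(p+n)$, which tends to zero as $n$ grows.

In Section 3 we show that a smooth map with small residual is almost nonexpansive outside a small set. The bound on that set loses only the square of the number of dyadic scales involved.

In Section 4 we deduce the main result. For all $m,n$ and $1\le p<\infty$,

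$$d(u,S)\le C(\Omega,p)\,\varepsilon(u)^{2/3}\,|\log\varepsilon(u)|^{4/(3p)}\quad\text{whenever }0<\varepsilon(u)\le\tfrac12.\tag{1.2}$$

For $p>n$ we obtain the better order $(p+n)/(p+2n)$, again up to a logarithm. By duality we get an approximate form of the strong BCQ.

In Section 5 we prove that no order above $2/3$ is possible if $p\le\min\{m,n\}-1$. Thus, for each finite $p$, the supremum of the orders valid in all dimensions is exactly $2/3$. For $m,n\ge2$ we also construct a continuous normal to $S$ that has no multiplier in any $L^q$ with $q>1$. So the scalar estimates of [5, 16] have no vector-valued counterpart.

We do not decide whether the logarithm in (1.2) can be removed, nor the exact order when $m,n\ge2$ and $p>\min\{m,n\}-1$.

## 2. Preliminaries

Throughout, $\Omega\subset R^n$ is a nonempty bounded open convex set of diameter $\Delta$, $1\le p<\infty$, and $q$ is the conjugate exponent. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the Lebesgue measure of a set. The trace norm is $|\cdot|_*$.

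Put $X=L^p(\Omega;R^m)$ and $Y=L^p(\Omega;R^{m\times n})$. The norm of $Y$ is built on $|\cdot|$, so that of $Y^*=L^q(\Omega;R^{m\times n})$ is built on $|\cdot|_*$. Let $K=\{Z\in Y:|Z|\le1\text{ a.e.}\}$ and define

$$F(u)=Du-K\ \text{ if }u\in W^{1,p}(\Omega;R^m),\qquad F(u)=\emptyset\ \text{ otherwise}.$$

The graph of $F$ is convex, and it is closed because $K$ is weak\* compact in $L^\infty$. From now on (GE) refers to this $F$. Its solution set is the set $S$ of nonexpansive maps, and $d(0,F(u))=d(Du,K)=\varepsilon(u)$.

For $v\in S$ and $\sigma\in Y^*$, the normal cone and the coderivative are

$$N(S,v)=\{f\in X^*:\langle f,g-v\rangle\le0\ \ \forall g\in S\},$$

$$D^*F(v,0)(\sigma)=\{f\in X^*:\langle f,u-v\rangle\le\langle\sigma,Z\rangle\ \ \forall u\in X,\ \forall Z\in F(u)\}.$$

In particular,

$$f\in D^*F(v,0)(\sigma)\ \Longrightarrow\ \langle f,u-v\rangle\le\|\sigma\|_q\,\varepsilon(u)\quad\forall u\in W^{1,p}.\tag{2.1}$$

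Varying $u$ and the element of $K$ separately shows that $f\in D^*F(v,0)(\sigma)$ exactly when

$$\langle f,u\rangle=\langle\sigma,Du\rangle\quad\forall u\in W^{1,p}\tag{2.2}$$

and $\int_\Omega|\sigma|_*=\langle f,v\rangle$. Every solution of (2.2) satisfies $\int_\Omega|\sigma|_*\ge\langle f,v\rangle$. So multipliers are flows of least mass with $-\operatorname{div}\sigma=f$ and no boundary flux.

In the terminology of [19], the BCQ at $v$ is the equality $N(S,v)=D^*F(v,0)(Y^*)$. The strong BCQ with constant $\tau$ asks that each $f\in N(S,v)$ have a multiplier with $\|\sigma\|_q\le\tau\|f\|_q$. By [19, Theorem 5.1], this holds at all points of $S$ if and only if $d(u,S)\le\tau\varepsilon(u)$ for all $u\in W^{1,p}$.

We use two standard facts. The first is the Kirszbraun theorem [10, 17]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. The second concerns a Lipschitz map $g$ on a bounded open convex set $U\subset R^n$, with mean value $g_U$:

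$$|g(x)-g_U|\le\frac{(\operatorname{diam}U)^n}{n|U|}\int_U\frac{|Dg(z)|}{|x-z|^{n-1}}\,dz\quad\forall x\in U.\tag{2.3}$$

This is [8, Lemma 7.16], applied to $e\cdot g$ for unit vectors $e$.

The next lemma follows by giving each point its own extra dimension. For related stability questions about the Kirszbraun theorem, see [4].

**LEMMA 2.1.** *Let $\kappa>0$, $u:\Omega\to R^m$ and $G:\Omega\to[0,\infty)$ satisfy*

$$|u(x)-u(y)|^2\le\kappa|x-y|^2+G(x)^2+G(y)^2\quad\forall x,y\in\Omega.$$

*Then there is a $\sqrt\kappa$-Lipschitz map $v:\Omega\to R^m$ with $|u-v|\le G$.*

*Proof.* Let $(e_x)_{x\in\Omega}$ be the standard basis of $\ell^2(\Omega)$. The map $(\sqrt\kappa\,x,G(x)e_x)\mapsto u(x)$ is nonexpansive on a subset of $R^n\oplus\ell^2(\Omega)$. Take a nonexpansive extension $\tilde u$ and put $v(x)=\tilde u(\sqrt\kappa\,x,0)$. ∎

## 3. Violating pairs and Lipschitz truncation

If $u$ stretches a pair of points, then $|Du|>1$ somewhere on the segment joining them. The difficulty is that the segments of many stretched pairs may pass through one small set. The following inequality allows us to exchange endpoints when this happens. For $\kappa>0$, write

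$$c(x,y)=|u(x)-u(y)|^2-\kappa|x-y|^2.$$

**LEMMA 3.1.** *Let $0<s<1$ and $(1-s)x+sy=(1-s)x'+sy'$. If $c(x,x')\le0$ and $c(y,y')\le0$, then*

$$c(x,y)+c(x',y')\le c(x,y')+c(x',y).$$

*Proof.* For real numbers $\alpha_i$ with sum zero and Euclidean vectors $a_i$,

$$\sum_{i<j}\alpha_i\alpha_j|a_i-a_j|^2=-\Big|\sum_i\alpha_ia_i\Big|^2.$$

Apply this with the weights $1-s,\ s,\ -(1-s),\ -s$, both to $x,y,x',y'$ and to their images. In the first case the right side vanishes, and in the second it is nonpositive. Hence

$$s(1-s)\big[c(x,y)+c(x',y')-c(x,y')-c(x',y)\big]\le(1-s)^2c(x,x')+s^2c(y,y')\le0.\qquad∎$$

**LEMMA 3.2.** *Let $U\subset R^n$ be bounded, open and convex, and let $u:U\to R^m$ be Lipschitz and of class $C^1$. Let $A,B\subset U$ be Borel sets with $c\le0$ on $A\times A$ and on $B\times B$. Then for each $\beta>0$ there is a Borel set $E$ such that $c\le\beta$ on $(A\setminus E)\times(B\setminus E)$ and*

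$$|E|\le\frac{2I}{\beta},\qquad\text{where}\quad I:=2^n(\operatorname{diam}U)^2\int_U(|Du|^2-\kappa)_+.$$

*Proof.* We may assume that $|A|,|B|>0$. Let $M=1+\sup c_+$, and let $\theta>0$ satisfy $e^{-1/\theta}|U|<1$. Consider

$$\int_Aa+\int_Bb+\theta\iint_{A\times B}\pi,\qquad\pi(x,y):=\exp\frac{c(x,y)-a(x)-b(y)}{\theta}.$$

This functional is convex and continuous on the weakly compact convex set of pairs $(a,b)\in L^2(A)\times L^2(B)$ with values in $[0,M]$. It therefore has a minimizer $(a_\theta,b_\theta)$. Let $\pi$ correspond to this minimizer, and put

$$\mu(x)=\int_B\pi(x,y)\,dy,\qquad\nu(y)=\int_A\pi(x,y)\,dx.$$

For fixed $b_\theta$, minimization in $a$ is a pointwise problem with derivative $1-\mu(x)$. This derivative is positive when $a(x)=M$. The same applies to $b$. Thus

$$\mu\le1,\quad\nu\le1,\quad a_\theta(1-\mu)=0,\quad b_\theta(1-\nu)=0.\tag{3.1}$$

Taking the pointwise minimizers as representatives makes $a_\theta,b_\theta$ Borel and (3.1) valid everywhere. Extend $\pi$ by zero outside $A\times B$.

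For $0<s<1$, the image of $\pi\,dx\,dy$ under $(x,y)\mapsto(1-s)x+sy$ has the finite density

$$\rho_s(z)=\int\pi(z-s\xi,\,z+(1-s)\xi)\,d\xi.$$

We claim that

$$\rho_s\le2^n.\tag{3.2}$$

Fix $z$ and set $\Pi(\xi,\eta)=\pi(z-s\xi,z+(1-s)\eta)$. Then

$$\Pi(\xi,\xi)\Pi(\eta,\eta)\le\Pi(\xi,\eta)\Pi(\eta,\xi).$$

Indeed, if the left side is nonzero, Lemma 3.1 applies, and the terms involving $a_\theta,b_\theta$ are the same on both sides. By the arithmetic-geometric mean inequality,

$$\Pi(\xi,\xi)\Pi(\eta,\eta)\le\tfrac12\big[\Pi(\xi,\xi)\Pi(\xi,\eta)+\Pi(\eta,\eta)\Pi(\eta,\xi)\big].$$

Since $\mu\le1$, we have $\int\Pi(\xi,\eta)\,d\eta\le(1-s)^{-n}$. Integration in $\xi$ and $\eta$ gives $\rho_s(z)^2\le(1-s)^{-n}\rho_s(z)$. The same argument for the transpose of $\Pi$, using $\nu\le1$, gives $\rho_s(z)^2\le s^{-n}\rho_s(z)$. One of $s$ and $1-s$ is at least $1/2$, so (3.2) follows.

Integration along segments gives

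$$c(x,y)\le|x-y|^2\int_0^1(|Du|^2-\kappa)_+\big((1-s)x+sy\big)\,ds.$$

Hence $\iint c\,\pi\le I$ by (3.2). From (3.1) and $-r\log r\le1$ we obtain

$$\int_Aa_\theta+\int_Bb_\theta=\iint(a_\theta+b_\theta)\pi=\iint c\,\pi-\theta\iint\pi\log\pi\le I+\theta|A||B|.$$

Since $r_+\le e^r$, we also have

$$\iint_{A\times B}(c-a_\theta-b_\theta)_+\le\theta\iint\pi\le\theta|A|.$$

Let $(a,b)$ be a weak limit of $(a_\theta,b_\theta)$ along a sequence $\theta\to0$. By weak lower semicontinuity, $c(x,y)\le a(x)+b(y)$ a.e. on $A\times B$. Moreover $a,b\ge0$ and $\int_Aa+\int_Bb\le I$.

Let $A'$ consist of the points of $\{a\le\beta/2\}$ that are density points of this set, and define $B'$ similarly. Since $c$ is continuous, $c\le\beta$ everywhere on $A'\times B'$. By Chebyshev's inequality, $E=(A\setminus A')\cup(B\setminus B')$ has measure at most $2I/\beta$. ∎

*Remark 3.1.* Bounding the densities of interpolated couplings goes back to McCann [12], and it is the method of [16] for scalar transport densities. The exponential form of $\pi$ is the usual entropic regularization [11]. Covering violating pairs by a small set is a standard idea in property testing [6]. The step that adapts these ideas to vector-valued maps is the derivation of (3.2) from Lemma 3.1.

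Lemma 3.2 requires that there be no violation inside $A$ or inside $B$. We arrange this by induction on the scale.

**THEOREM 3.1.** *Let $u:\Omega\to R^m$ be Lipschitz and of class $C^1$, and put $H=|Du|^2-1$. Let $\lambda>0$ and let $N\ge1$ be an integer such that*

$$|H(x)-H(y)|\le\lambda/4\quad\text{whenever }|x-y|\le2^{-N}\Delta.$$

*Then there is a Borel set $E\subset\Omega$ such that $u$ is $\sqrt{1+\lambda}$-Lipschitz on $\Omega\setminus E$ and*

$$|E|\le C_n\frac{N^2}{\lambda}\int_\Omega(H-\lambda/8)_+,$$

*where $C_n$ depends only on $n$.*

*Proof.* For $0\le j\le N$, put $r_j=2^{j-N}\Delta$ and $\kappa_j=1+\frac\lambda2+\frac{j\lambda}{2N}$. We construct decreasing Borel sets $\Omega_j\subset\Omega$ such that

$$|u(x)-u(y)|^2\le\kappa_j|x-y|^2\quad\text{if }x,y\in\Omega_j\text{ and }|x-y|\le r_j.\tag{3.3}$$

Let $\Omega_0=\{H\le\lambda/4\}$. On a segment in $\Omega$ of length at most $r_0$ starting in $\Omega_0$, we have $H\le\lambda/2$. This gives (3.3) for $j=0$. Also $|\Omega\setminus\Omega_0|\le8\lambda^{-1}\int_\Omega(H-\lambda/8)_+$.

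Given $\Omega_j$ with $j<N$, partition $R^n$ into a grid of half-open cubes of diameter $r_j$. For each pair of cubes $Q,Q'$ at distance at most $2r_j$, let $U$ be the intersection of $\Omega$ with the open ball of radius $4r_j$ concentric with $Q$. By (3.3), Lemma 3.2 applies with

$$A=Q\cap\Omega_j,\qquad B=Q'\cap\Omega_j,\qquad\kappa=\kappa_j,\qquad\beta=\frac{\lambda r_j^2}{2N}.$$

Remove all the resulting sets from $\Omega_j$ to obtain $\Omega_{j+1}$. The sets $U$, counted once for each pair, have overlap bounded in terms of $n$. Therefore

$$|\Omega_j\setminus\Omega_{j+1}|\le C_n\frac N\lambda\int_\Omega(H-\lambda/2)_+.$$

If $x,y\in\Omega_{j+1}$ and $r_j<|x-y|\le2r_j$, then

$$|u(x)-u(y)|^2\le\kappa_j|x-y|^2+\beta\le\kappa_{j+1}|x-y|^2.$$

So (3.3) holds for $j+1$. Take $E=\Omega\setminus\Omega_N$ and sum the bounds. ∎

## 4. Hölder metric subregularity and the approximate strong BCQ

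In this section $C$ denotes constants that depend only on $\Omega$ and $p$. In particular, they do not depend on $m$.

**THEOREM 4.1.** *For all $u\in W^{1,p}(\Omega;R^m)$ and $t\in(0,1/2]$,*

$$d(u,S)\le C\big(t+t^{-1/2}|\log t|^{2/p}\,\varepsilon(u)\big).\tag{4.1}$$

*Moreover, if $0<\varepsilon(u)\le1/2$, then*

$$d(u,S)\le C\big(\varepsilon(u)\,|\log\varepsilon(u)|^{2/p}\big)^{\gamma_0},\qquad\gamma_0:=\max\Big\{\frac23,\ \frac{p+n}{p+2n}\Big\}.\tag{4.2}$$

*Consequently, (GE) is metrically subregular of every order $\gamma<\gamma_0$ at every point of $S$.*

*Proof.* Write $\varepsilon=\varepsilon(u)$. Together with (4.1) we prove

$$d(u,S)\le C\Big(\varepsilon+t+\big(t^{-1}|\log t|^{2/p}\varepsilon\big)^{1+p/n}\Big).\tag{4.3}$$

Both sides of (4.1) and (4.3) are continuous on $W^{1,p}$, so we may assume $u\in C^1(\overline\Omega;R^m)$. By convexity,

$$|\Omega\cap B(x,r)|\ge(r/\Delta)^n|\Omega|\quad\forall x\in\Omega,\ 0<r\le\Delta.\tag{4.4}$$

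*Step 1: reduction to a fixed Lipschitz constant.* This is the classical truncation of [1, 18]. Extend $h=(|Du|-1)_+$ by zero, and let $\mathcal Mh$ be its Hardy–Littlewood maximal function. For distinct $x,y\in\Omega$, apply (2.3) at both points with $U=\Omega\cap B(x,2|x-y|)$. Using (4.4) and summing over dyadic annuli, we get

$$|u(x)-u(y)|\le C|x-y|\big(1+\mathcal Mh(x)+\mathcal Mh(y)\big).$$

Thus $u$ is $L$-Lipschitz on $\Gamma=\{x\in\Omega:\mathcal Mh(x)\le1\}$, where $L=L(\Omega)\ge1$. The weak type inequality gives $|\Omega\setminus\Gamma|\le C\varepsilon^p$.

Let $u_1$ be an $L$-Lipschitz map on $R^n$ that equals $u$ on $\Gamma$. Then $Du_1=Du$ a.e. on $\Gamma$, and $|Du-Du_1|\le h+1+L$ a.e. on $\Omega\setminus\Gamma$. Hence $\|Du-Du_1\|_p\le C\varepsilon$. After adding a constant to $u_1$, we obtain from (2.3) and Young's convolution inequality that

$$\|u-u_1\|_p\le C\varepsilon,\qquad\varepsilon(u_1)\le C\varepsilon.$$

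*Step 2: smoothing.* Fix a probability density $\eta\in C_c^\infty(\Omega)$ and set

$$u_2(x)=\int u_1\big((1-t)x+tz\big)\eta(z)\,dz,\qquad x\in\Omega.$$

The map $u_2$ is smooth and $L$-Lipschitz, $|u_2-u_1|\le L\Delta t$, and $Du_2$ is $(C/t)$-Lipschitz. Since $(1-t)\Omega+tz\subset\Omega$ for $z\in\Omega$, Minkowski's inequality gives $\varepsilon(u_2)\le2^{n/p}\varepsilon(u_1)$. So $H=|Du_2|^2-1$ is $(C/t)$-Lipschitz and $\|H_+\|_p\le C\varepsilon$.

Theorem 3.1 therefore applies to $u_2$ for every $\lambda\ge t$, with an integer $N\le C|\log t|$. Put $\lambda_i=2^it$ for $i\ge0$, and note that $(H-\lambda/8)_+\le(8/\lambda)^{p-1}H_+^p$. We obtain Borel sets $E_i\subset\Omega$ such that $u_2$ is $\sqrt{1+\lambda_i}$-Lipschitz on $\Omega\setminus E_i$ and

$$|E_i|\le C|\log t|^2\,\lambda_i^{-p}\,\varepsilon^p.\tag{4.5}$$

When $\lambda_i\ge L^2$ we take $E_i=\emptyset$.

Any $\sqrt{1+t}$-Lipschitz map $v$ on $\Omega$ is within uniform distance $\Delta t$ of $S$: contract it by the factor $(1+t)^{-1/2}$ about one of its values. For every such $v$, then,

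$$d(u,S)\le C(\varepsilon+t)+\|u_2-v\|_p.\tag{4.6}$$

*Step 3: proof of (4.1).* Define $G\ge0$ by

$$G(x)^2=\Delta^2\max\{\lambda_{i+1}:x\in E_i\},$$

with $G(x)=0$ if $x$ lies in no $E_i$. Given $x,y\in\Omega$, let $i$ be the least index for which $x,y\notin E_i$. Then $|u_2(x)-u_2(y)|^2\le(1+\lambda_i)|x-y|^2$. If $i\ge1$, one of the two points lies in $E_{i-1}$, so $\lambda_i|x-y|^2\le G(x)^2+G(y)^2$. In all cases,

$$|u_2(x)-u_2(y)|^2\le(1+t)|x-y|^2+G(x)^2+G(y)^2.$$

Lemma 2.1 gives a $\sqrt{1+t}$-Lipschitz map $v$ with $|u_2-v|\le G$. By (4.5),

$$\int_\Omega G^p\le\sum_{i\ge0}(2\Delta^2\lambda_i)^{p/2}|E_i|\le C|\log t|^2\,t^{-p/2}\,\varepsilon^p.$$

Now (4.1) follows from (4.6).

*Step 4: proof of (4.3).* If $E_0\ne\Omega$, let $v$ be a $\sqrt{1+t}$-Lipschitz extension of $u_2|_{\Omega\setminus E_0}$. By (4.4), each point of $\Omega$ has distance at most $C|E_0|^{1/n}$ from $\Omega\setminus E_0$. Hence

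$$\|u_2-v\|_p\le C|E_0|^{1/n+1/p}.$$

If $E_0=\Omega$, the same bound holds for a constant $v$. Combining it with (4.5) and (4.6) proves (4.3).

Finally, let $0<\varepsilon\le1/2$ and $\tilde\varepsilon=\varepsilon|\log\varepsilon|^{2/p}$. Choose $t=\min\{1/2,\tilde\varepsilon^{\gamma_0}\}$. Then $t$ is comparable to $\tilde\varepsilon^{\gamma_0}$, and $|\log t|\le C|\log\varepsilon|$. Estimate (4.2) follows from (4.1) when $p\le n$, and from (4.3) when $p>n$. ∎

*Remark 4.1.* A map $J:\Omega\to R^n$ is the restriction of the resolvent of a maximal monotone operator exactly when $2J-\mathrm{id}$ is nonexpansive [13]. So Theorem 4.1 also bounds the $L^p$ distance to such resolvents in terms of $\|(|2DJ-I|-1)_+\|_p$.

The linear error bound is dual to the strong BCQ. The dual of (4.1) is the following statement, in which the multiplier may miss optimality by $Ct$.

**THEOREM 4.2.** *Let $v\in S$, let $f\in N(S,v)$ with $\|f\|_q\le1$, and let $t\in(0,1/2]$. Then there is $\sigma\in Y^*$ satisfying (2.2) such that*

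$$\int_\Omega|\sigma|_*\le\langle f,v\rangle+Ct\qquad\text{and}\qquad\|\sigma\|_q\le Ct^{-1/2}|\log t|^{2/p}.$$

*Proof.* Since $S$ is invariant under addition of constants, $\int_\Omega f=0$. Thus $Du\mapsto\langle f,u\rangle$ is a well-defined linear functional on a subspace of $Y$. Since $\langle f,u-v\rangle\le d(u,S)$, estimate (4.1) shows that it is dominated by the continuous convex function

$$\Psi(Z)=\langle f,v\rangle+Ct+Ct^{-1/2}|\log t|^{2/p}\,d(Z,K).$$

The Hahn–Banach theorem extends it to some $\sigma\in Y^*$ with $\sigma\le\Psi$. Taking the supremum over $Z\in K$ gives the first inequality. Replacing $Z$ by $rZ$ and letting $r\to\infty$ gives the second. ∎

## 5. Optimality of the order and failure of the BCQ

We construct a nonexpansive map that preserves length along a bundle of curves. The bundle has width $w$ at its ends and narrows to width $\delta$ in the middle. A violation placed in the narrow part has small $L^p$ norm, but repairing it costs much more. The map is the Cayley transform, in the sense of Minty [13], of an explicit monotone field.

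**LEMMA 5.1.** *For each integer $k\ge1$ there are constants $c,C,\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, $\delta^{1-1/k}\le w\le1$ and $\mathcal R=(-7,7)\times(-4w,4w)^k$. Then there exist a nonexpansive map $v:R^{k+1}\to R^{k+1}$, a Lipschitz map $u$ with $u-v$ compactly supported in $\mathcal R$, and $f\in C_c^\infty(\mathcal R;R^{k+1})$ such that:*

*(i) $|Du|\le1+C\delta^2$ a.e., and $|Du|\le1$ a.e. outside a subset of $\mathcal R$ of measure at most $C\delta^k$;*

*(ii) $\langle f,g-v\rangle\le0$ for all nonexpansive $g:\mathcal R\to R^{k+1}$, and $\langle f,u-v\rangle\ge c\delta^2$;*

*(iii) $\|f\|_q\le C|\log\delta|^2\max\{w^{-k/p},\delta^{1-k/p}\}$ for every $p\in[1,\infty)$.*

*Proof.* Put $\ell=|\log\delta|$. Constants in this proof depend only on $k$, and $\delta$ is taken sufficiently small.

*Step 1: the map $v$.* Fix $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. Define

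$$s(x)=w(\delta/w)^{\varphi(x)},\qquad b=\frac{s'}s,\qquad B(x)=\int_0^xb^2,\qquad A(x)=-\int_0^x(2b+B).$$

Then $\delta\le s\le w$, and $s=w$ for $|x|\ge2$. On $[-1,1]$ we have $s=\delta$ and $b=B=0$. On $[-5,5]$ we have $|b|+|b'|\le C\ell$ and $|A|+|A'|+|B|\le C\ell^2$.

On the convex set $O=R\times(0,\infty)^k$, let

$$V(x,y)=\Big(B(x)\sum_iy_i,\ \log y_1+A(x),\ \dots,\ \log y_k+A(x)\Big).$$

For $\xi=(\xi_0,\dots,\xi_k)$, put $\zeta_i=\xi_i-b(x)y_i\xi_0$ for $1\le i\le k$. Since $B'=b^2$ and $B+A'=-2b$,

$$\xi\cdot DV\xi=\sum_{i=1}^k\frac{\zeta_i^2}{y_i}\ge0.$$

So $V$ is monotone. Let $P_\pm=\mathrm{id}\pm\delta V$. Then $P_+$ is a diffeomorphism onto an open set, $|DP_+\xi|\ge|\xi|$, and

$$|DP_+\xi|^2-|DP_-\xi|^2=4\delta\sum_{i=1}^k\frac{\zeta_i^2}{y_i}.\tag{5.1}$$

Monotonicity also shows that $P_-\circ P_+^{-1}$ is nonexpansive on $P_+(O)$. Let $v$ be a nonexpansive extension of it to $R^{k+1}$.

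Consider the compact bundle

$$W=\{(x,s(x)z):|x|\le5,\ z\in[1,2]^k\}.$$

On $W$ we have $|DP_+|\le C$ and $|\delta V|\le C\delta\ell^2\le w$. Hence $P_+(W)\subset\mathcal R$.

*Step 2: the map $u$.* Let $\psi$ be the odd function equal to $4x$ on $[0,1]$, to $5-x$ on $[1,5]$, and to $0$ on $[5,\infty)$. Fix a nonzero $\chi\in C_c^\infty((1,2)^k)$ with $0\le\chi\le1$. For a constant $\vartheta\in(0,1)$ to be chosen, put

$$\omega(x,y)=\vartheta^2\delta^2\,\psi(x)\,\chi\big(y/s(x)\big)^2.$$

With $e_0=(1,0,\dots,0)$, define $u=v+(\omega\circ P_+^{-1})e_0$ on $P_+(O)$ and $u=v$ elsewhere. The map $u$ is Lipschitz, and $u-v$ is supported in $P_+(W)$.

Fix an interior point of $W$ with $|x|\ne1$ and a vector $\xi$. Set

$$r_1=\vartheta\delta\chi|\xi_0|,\qquad r_2=\sqrt{\delta/s}\,|\zeta|.$$

The derivative of $y/s(x)$ in the direction $\xi$ is $\zeta/s$. So $D\omega\,\xi=T_1+T_2$, where

$$T_1=\vartheta^2\delta^2\psi'\chi^2\xi_0,\qquad T_2=2\vartheta^2\delta^2\psi\chi\,\nabla\chi\cdot\zeta/s.$$

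Because $s\ge\delta$,

$$T_1\xi_0=\psi'r_1^2,\qquad|T_2\xi_0|\le C\vartheta r_1r_2,\qquad|T_1|+|T_2|\le C\vartheta(r_1+r_2).$$

Also $e_0\cdot DP_-\xi=\alpha\xi_0+T_3$, where

$$\alpha=1-\delta(b^2+Bb)\sum_iy_i\in[\tfrac12,2],\qquad T_3=-\delta B\sum_i\zeta_i,\qquad|T_3|\le C\sqrt\delta\,\ell^2r_2\le r_2.$$

Since $y_i\le2s$, the right side of (5.1) is at least $2r_2^2$. Consequently,

$$\begin{aligned}|Du\,DP_+\xi|^2-|DP_+\xi|^2&\le-2r_2^2+2(T_1+T_2)(\alpha\xi_0+T_3)+(T_1+T_2)^2\\&\le-2r_2^2+2\alpha\psi'r_1^2+C\vartheta(r_1^2+r_2^2).\end{aligned}$$

Fix $\vartheta$ so that $C\vartheta\le1$ here. The last expression is then at most $(2\alpha\psi'+1)r_1^2$. For $1<|x|<5$ this is nonpositive, since $\psi'=-1$. For $|x|<1$ it is at most $17\delta^2|DP_+\xi|^2$. The image under $P_+$ of $W\cap\{|x|\le1\}$ has measure at most $C\delta^k$. This proves (i).

*Step 3: the normal $f$.* Put $\Theta_\pm(x,z)=P_\pm(x,s(x)z)$, so that $v\circ\Theta_+=\Theta_-$. Primes denote derivatives in $x$, and $z$ ranges over $[1,2]^k$. The tangent to $x\mapsto(x,s(x)z)$ has $\zeta=0$, so (5.1) gives $|\Theta_+'|=|\Theta_-'|$. Explicitly,

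$$\Theta_-'=\big(\alpha,\ s'z_1+\delta(b+B),\ \dots,\ s'z_k+\delta(b+B)\big).$$

For $|x|\le5$ it follows that $|\Theta_-'|\ge1/2$ and $|\Theta_-''|\le C\ell^2s$. So the unit vector $e=\Theta_-'/|\Theta_-'|$ satisfies $|e'|\le C\ell^2s$. Moreover $e=e_0$ for $|x|\le1$.

Fix $\eta\in C_c^\infty(-3,3)$ with $0\le\eta\le1$ and $\eta=1$ on $[-2,2]$. The Jacobian $J=|\det D\Theta_+|$ is at least $s^k$. Define

$$f(\Theta_+(x,z))=-\frac{\chi(z)\,(\eta e)'(x,z)}{J(x,z)},$$

and put $f=0$ elsewhere. Then $f\in C_c^\infty(\mathcal R;R^{k+1})$. For Lipschitz $g$, a change of variables and integration by parts give

$$\langle f,g\rangle=-\iint\chi\,(\eta e)'\cdot(g\circ\Theta_+)\,dx\,dz=\iint\chi\eta\;e\cdot(g\circ\Theta_+)'\,dx\,dz.\tag{5.2}$$

If $g$ is nonexpansive, then $e\cdot(g\circ\Theta_+)'\le|\Theta_+'|=e\cdot\Theta_-'$. Hence $\langle f,g\rangle\le\langle f,v\rangle$. Next,

$$\langle f,u-v\rangle=\vartheta^2\delta^2\int\chi^3\Big(\int\eta\,(e\cdot e_0)\,\psi'\,dx\Big)dz\ge4\vartheta^2\delta^2\int\chi^3,$$

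because $|x|<1$ contributes $8$ to the inner integral and $1<|x|<3$ contributes at least $-4$. This proves (ii).

Finally, the first equality in (5.2) holds for all $g\in L^p$. By Hölder's inequality,

$$\|f\|_q\le C\sup\big(|(\eta e)'|\,s^{-k/p}\big).$$

Since $s=w$ on the support of $\eta'$, the right side is at most $C\big(w^{-k/p}+\ell^2\sup s^{1-k/p}\big)$. As $\delta\le s\le w\le1$, (iii) follows. ∎

Translating and dilating $\Omega$, with the same dilation in the target, preserves nonexpansiveness and multiplies $d(u,S)$ and $\varepsilon(u)$ by fixed factors. In the next two proofs we may therefore assume $(-8,8)^n\subset\Omega$.

**THEOREM 5.1.** *Let $m,n\ge2$, $k=\min\{m,n\}-1$ and $a=\min\{1,k/p\}$. There are constants $c,C>0$ and, for all small $\delta>0$, Lipschitz maps $u_\delta:\Omega\to R^m$ such that*

$$\varepsilon(u_\delta)\le C\delta^{2+a}\qquad\text{and}\qquad d(u_\delta,S)\ge\frac{c\,\delta^2}{|\log\delta|^2}.\tag{5.3}$$

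*There is a point of $S$ at which (GE) is not metrically subregular of any order greater than $2/(2+a)$. This number is less than $1$, and it equals $2/3$ when $p\le k$.*

*Proof.* Apply Lemma 5.1 with $w=\delta^{1-ap/k}$. Then $(\delta/w)^{k/p}=\delta^a\ge\delta$, so (iii) gives $\|f\|_q\le C|\log\delta|^2w^{-k/p}$. By (ii), every nonexpansive $g:\mathcal R\to R^{k+1}$ satisfies

$$\|u-g\|_{L^p(\mathcal R)}\ge c\,\delta^2|\log\delta|^{-2}w^{k/p}.\tag{5.4}$$

Let $\Lambda:R\to[-4w,4w]$ be the $16w$-periodic triangular wave with slopes $\pm1$ that is the identity on $[-4w,4w]$. Regard $R^{k+1}$ as a subspace of $R^m$ and define

$$u_\delta(x_1,\dots,x_n)=u\big(x_1,\Lambda(x_2),\dots,\Lambda(x_{k+1})\big).$$

In the first $k+1$ variables this repeats $u$ on reflected copies of $\mathcal R$. At most $Cw^{-k}$ copies meet the projection of $\Omega$. So (i) gives

$$\varepsilon(u_\delta)\le C\delta^2(\delta/w)^{k/p}=C\delta^{2+a}.$$

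At least $(2w)^{-k}$ copies lie in $(-8,8)^{k+1}$. Given an element of $S$, apply (5.4) to its first $k+1$ components on each such copy, with the remaining variables fixed in $(-8,8)$. Summing the $p$th powers and integrating over the remaining variables gives the second inequality in (5.3).

Subtract constants so that $u_\delta(0)=0$. The maps $u_\delta$ are $(1+C\delta^2)$-Lipschitz. Along a sequence $\delta\to0$ they therefore converge uniformly to a point of $S$. By (5.3), inequality (1.1) fails at this point for every $\gamma>2/(2+a)$. ∎

Theorems 4.1 and 5.1 determine the worst-case distance up to logarithmic factors.

**COROLLARY 5.1.** *If $1\le p\le\min\{m,n\}-1$, there are $c,C>0$ such that, for all small $\varepsilon>0$,*

$$c\,\varepsilon^{2/3}|\log\varepsilon|^{-2}\ \le\ \sup\{d(u,S):\varepsilon(u)\le\varepsilon\}\ \le\ C\,\varepsilon^{2/3}|\log\varepsilon|^{4/(3p)}.$$

By the criterion of Zheng and Ng recalled in Section 2, Theorem 5.1 rules out a uniform strong BCQ. We finish by showing that multipliers in $L^q$ may not exist at all.

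**THEOREM 5.2.** *Let $m,n\ge2$. There exist $v\in S$ and a continuous map $f:\Omega\to R^m$ with compact support such that, for every $p\in[1,\infty)$,*

$$f\in N(S,v)\setminus D^*F(v,0)(Y^*).$$

*Thus the BCQ fails at $v$ for every finite $p$.*

*Proof.* For large $j$, let $v_j,u_j,f_j$ be given by Lemma 5.1 with $k=1$, $w=1$ and $\delta=\delta_j:=e^{-j^2}$. By (iii) with $p=1$, we have $\|f_j\|_\infty\le Cj^4$. Put

$$z_j=(4^{-j},0),\qquad\rho_j=4^{-j}/100,\qquad\mathcal R_j=z_j+\rho_j\mathcal R.$$

For $z\in\mathcal R$ define

$$v(z_j+\rho_jz)=\rho_j\big(v_j(z)-v_j(0)\big),$$

$$g_j(z_j+\rho_jz)=\rho_j\big(u_j(z)-v_j(z)\big),\qquad f(z_j+\rho_jz)=j^{-5}f_j(z).$$

Extend $g_j$ and $f$ by zero. Then $f$ is continuous, since its supremum on $\mathcal R_j$ is at most $C/j$.

We have $|v|\le9\rho_j$ on $\mathcal R_j$, and for $i\ne j$ the distance between $\mathcal R_i$ and $\mathcal R_j$ is at least $9(\rho_i+\rho_j)$. So $v$ is nonexpansive on the union of the rectangles. Extend it to a nonexpansive map on $R^2$.

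Regard $v$, $g_j$ and $f$ as maps from $R^n$ to $R^m$ that depend only on the first two variables. If $n>2$, multiply $f$ by a fixed nonzero, nonnegative continuous function of the other variables, supported in $(-1,1)^{n-2}$.

Applying (ii) on each rectangle and each planar slice shows that $f\in N(S,v)$. By (i) and (ii),

$$\langle f,g_j\rangle\ge c\,j^{-5}\rho_j^3\delta_j^2,\qquad\varepsilon(v+g_j)\le C\delta_j^{2+1/p}.$$

If $f\in D^*F(v,0)(\sigma)$ for some $\sigma\in Y^*$, then (2.1) with $u=v+g_j$ gives

$$j^{-5}\,4^{-3j}\le C\|\sigma\|_q\,e^{-j^2/p}$$

for all large $j$. This is impossible. ∎

*Remark 5.1.* For this $f$, Theorem 4.2 shows that the infimum of $\int_\Omega|\sigma|_*$ over the $L^q$ solutions of (2.2) equals $\langle f,v\rangle$. Theorem 5.2 shows that it is not attained for any $q>1$. When $m=1$, bounded data of mean zero always admit a bounded optimal flow [16].

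## REFERENCES

[1] E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Rational Mech. Anal., 86 (1984), pp. 125–145.

[2] K. Bołbotowski and G. Bouchitté, Kantorovich–Rubinstein duality theory for the Hessian, arXiv:2412.00516.

[3] K. J. Ciosmak, Optimal transport of vector measures, Calc. Var. Partial Differential Equations, 60 (2021), article 230.

[4] K. J. Ciosmak, Continuity of extensions of Lipschitz maps, Israel J. Math., 2021.

[5] L. De Pascale, L. C. Evans and A. Pratelli, Integral estimates for transport densities, Bull. London Math. Soc., 36 (2004), pp. 383–395.

[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, Monotonicity testing over general poset domains, in Proc. 34th ACM Symposium on Theory of Computing, 2002, pp. 474–483.

[7] G. Friesecke, R. D. James and S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, Comm. Pure Appl. Math., 55 (2002), pp. 1461–1506.

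[8] D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer-Verlag, Berlin, 1983.

[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., 22 (1934), pp. 77–108.

[11] C. Léonard, A survey of the Schrödinger problem and some of its connections with optimal transport, Discrete Contin. Dyn. Syst., 34 (2014), pp. 1533–1574.

[12] R. J. McCann, A convexity principle for interacting gases, Adv. Math., 128 (1997), pp. 153–179.

[13] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29 (1962), pp. 341–346.

[14] S. Müller, A sharp version of Zhang's theorem on truncating sequences of gradients, Trans. Amer. Math. Soc., 351 (1999), pp. 4585–4597.

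[15] J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux, Learning maximally monotone operators for image recovery, SIAM J. Imaging Sci., 14 (2021), pp. 1206–1237.

[16] F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, Calc. Var. Partial Differential Equations, 36 (2009), pp. 343–354.

[17] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math., 67 (1945), pp. 83–93.

[18] K. Zhang, A construction of quasiconvex functions with linear growth at infinity, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 19 (1992), pp. 313–326.

[19] X. Y. Zheng and K. F. Ng, Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces, SIAM J. Optim., 18 (2007), pp. 437–460.
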